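# Sparse Ensembles for CATE Model Selection: The Exact Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of conditional average treatment effect (CATE) models can compete with the best of $M$ candidates at rate $\log(M)/n$ plus a squared nuisance bias, and two models suffice for this rate. We determine what such sparsity costs. Let $\sigma^2$ bound the conditional variance of the doubly robust labels, let $B$ bound their bias in $L^2$, and put $w=\sigma\sqrt{2\log(M)/n}$. When the label noise dominates the errors of the candidates, the high-probability minimax regret of ensembles of at most $k$ models is asymptotically
$$\frac{k(w+B)^2+(B-kw)_+^2}{k-1}.$$
Sparsity thus costs a factor $k/(k-1)$ until the bias reaches $kw$, after which the factor rises towards $(k+1)/(k-1)$. The upper bound rests on a new Gaussian inequality: a prior computed from the geometry of the candidates halves the union bound. With this prior, causal Q-aggregation is asymptotically minimax, constant included. With a uniform prior it is not, for any value of its tuning parameter.

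## 1 Introduction

Personalized treatment rules are often built on an estimate of the CATE, $\tau_0(X)=\mathbb E[Y(1)-Y(0)\mid X]$. An analyst typically fits several estimates $f_1,\dots,f_M$ and must combine them without observing any individual treatment effect. Lan and Syrgkanis (2024) treat this as an aggregation problem. The goal is a convex combination $f_\theta=\sum_j\theta_jf_j$ with small regret
$$\mathcal S(\theta)=\|f_\theta-\tau_0\|^2-\min_j\|f_j-\tau_0\|^2 .$$
They prove that Q-aggregation with doubly robust labels has regret $O(\log(M)/n+B^2)$. They also show that a greedy version, which keeps two candidates, has a guarantee of the same order.

Small ensembles are attractive because each retained model must be stored, audited and evaluated. Rates cannot tell us what is lost by keeping only $k$ models, since every $k\ge2$ gives the same rate. This paper computes the loss exactly.

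**Contributions and prior work.** Our main result, Theorem 4, gives matching upper and lower bounds for ensembles of $k$ models. It shows that sampling noise and nuisance bias are charged differently, with a phase transition at $B=kw$. The best two-model procedure has twice the unrestricted minimax regret when $B\le2w$, and three times that regret when the bias dominates.

We also determine how far Q-aggregation itself can be improved. With a uniform prior it loses a factor of at least $\max\{1/\nu,1/\log2\}$, where $\nu$ is its tuning parameter (Theorem 1). A calibrated prior removes this loss (Theorems 2 and 3). Restricting the same objective to averages of $k$ candidates gives an explicit method that is optimal when either noise or bias dominates, and within a factor $1+1/k$ of optimal in between.

Rate-optimal sparse aggregates are due to Audibert (2007), Gaïffas and Lecué (2011), and Dai, Rigollet and Zhang (2012). We know of no earlier sharp constant for such aggregates, even without nuisance functions. Appendix A gives a detailed comparison and credits the tools we use.

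## 2 Preliminaries

We observe $n$ i.i.d. copies of $(X,D,Y)$, where the binary treatment $D$ is unconfounded given $X$. The candidates, a propensity estimate $\hat p$ and an outcome regression $\hat\mu$ are trained on separate data and treated as fixed. The doubly robust label is
$$\hat Y=\hat\mu(1,X)-\hat\mu(0,X)+\frac{D-\hat p(X)}{\hat p(X)(1-\hat p(X))}\,\big(Y-\hat\mu(D,X)\big).$$
Write $m(X)=\mathbb E[\hat Y\mid X]$ and $b=m-\tau_0$. The function $b$ is the mixed bias of Lan and Syrgkanis, whose nuisance error term is $2\|b\|$.

An *instance* consists of a distribution, the candidates and the nuisance estimates. It is *admissible* if
$$\operatorname{Var}(\hat Y\mid X)\le\sigma^2,\qquad|\hat Y-m|\le U,\qquad\max_j|f_j-m|\le L,\qquad\|b\|\le B,$$
the first three almost surely. The constants $\sigma>0$ and $U\ge2\sigma$ are fixed. The quantities $M,B,L$ depend on $n$, and throughout we assume
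$$M\to\infty,\qquad L\to0,\qquad w+B=o(L),\qquad\text{where } w=\sigma\sqrt{2\log(M)/n}.\tag{1}$$
The condition $L\to0$ says that a single label is much noisier than the candidates are wrong. The convergence may be arbitrarily slow, so the squared error of the best candidate may be far larger than the regret.

**Minimax regret.** A *$k$-model procedure* returns a vector in the simplex $\Theta$ with at most $k$ nonzero entries. It may randomize, and it may use the raw sample, the candidates, the nuisance estimates and the constants above. Let $\mathcal R_k(\delta)$ be the infimum of all $r$ for which some $k$-model procedure satisfies $\Pr(\mathcal S(\hat\theta)>r)\le\delta$ on every admissible instance. The value $k=\infty$ means no sparsity constraint.

**Notation.** The norms $\|\cdot\|$ and $\|\cdot\|_n$ are those of $L^2(P)$ and $L^2(P_n)$, and $|\cdot|$ is the Euclidean norm. Logarithms are natural. Put
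$$R(f)=\|f-m\|^2,\qquad R_n(f)=P_n(\hat Y-f)^2,\qquad V_n(\theta)=\sum_j\theta_j\|f_j-f_\theta\|_n^2.$$
The Q-aggregation objective with penalty $c\in\mathbb R^M$ is
$$Q(\theta)=R_n(f_\theta)+\nu V_n(\theta)+c\cdot\theta .$$
A prior $\pi$ at temperature $\beta$ corresponds to $c_j=(\beta/n)\log(1/\pi_j)$, and a uniform prior is equivalent to $c=0$. A *$k$-average* is a function $\frac1k\sum_{i\le k}f_{j_i}$, with repetitions allowed. All $o(1)$ terms are uniform over admissible instances.

## 3 Q-Aggregation with a Uniform Prior

We first examine the standard estimator with unbiased labels. The minimax regret in this case is $(1+o(1))w^2$, by Theorem 4 below.

**Theorem 1 (Lower Bounds for the Uniform Prior).** *Let $B=0$, $\log M=o(L\sqrt n)$ and $\epsilon>0$. Let $\hat\theta_\nu$ minimize $Q$ over $\Theta$ with $c=0$.*

*(a) For each $\nu\in(0,1]$ there are admissible instances on which $\mathcal S(\hat\theta_\nu)\ge(1-\epsilon)w^2/\nu$ with probability $1-o(1)$.*

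*(b) There are admissible instances, with $\tau_0$ among the candidates, on which $\inf_{\nu\in[0,1]}\mathcal S(\hat\theta_\nu)\ge(1-\epsilon)w^2/\log2$ with probability $1-o(1)$.*

Lan and Syrgkanis use $\nu=1/2$ in their corollaries and $\nu=0.1$ in their experiments. In the worst case these choices lose factors of at least 2 and 10. By part (b), even a data-driven choice of $\nu$ loses a factor $1/\log2\approx1.44$.

## 4 Q-Aggregation with a Calibrated Prior

The loss in Theorem 1 arises at a candidate that is surrounded by many others. The next result shows that a single penalty can offset this effect at every candidate at once.

**Theorem 2 (Calibration).** *Let $v_1,\dots,v_M\in\mathbb R^n$ and $\zeta\sim N(0,I_n)$. There is $\bar c\in\mathbb R^M$ such that, for every $j$,*
$$\Gamma_j(\bar c):=\mathbb E\max_i\Big\{\langle\zeta,v_i-v_j\rangle-\tfrac12|v_i-v_j|^2-\bar c_i+\bar c_j\Big\}\le\tfrac12\log M .$$

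The usual exponential union bound gives $\Gamma_j(0)\le\log M$, which is twice as large.

Given $\lambda\in(0,1)$ and a slack $\gamma\ge0$, put $\sigma_1=(1+\gamma)\sigma$ and $\lambda_1=\lambda/(1+2\gamma)$. Apply Theorem 2 to the vectors $v_j=(\lambda_1/\sigma_1)(f_j(X_t))_{t\le n}$, and define the *calibrated penalty*
$$c=\frac{2\sigma_1^2}{n\lambda_1}\,\bar c .$$
It corresponds to the prior $\pi_j\propto e^{-\bar c_j}$ and uses neither treatments nor outcomes.

*Calibrated $k$-model Q-aggregation* uses this penalty and $\nu=(1+k\lambda)/(k+1)$. It returns any $k$-average whose value of $Q$ cannot be lowered by replacing one of its $k$ members. For $k=\infty$ it minimizes $Q$ over $\Theta$, and formulas in $k$ are read as limits.

**Theorem 3 (Guarantees for the Calibrated Prior).** *Fix $k\in\{2,3,\dots,\infty\}$, $0<\lambda<\frac{k-1}{2k}$ and $\epsilon\in(0,1)$, and take $\gamma=\epsilon/20$. With probability $1-o(1)$,*
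$$\mathcal S(\hat\theta)\le(1+\epsilon)\frac{w^2}{2\lambda}+\frac{B^2}{\kappa_0},\qquad\kappa_0=\frac{k-1-2k\lambda}{k+1}.$$

At $\epsilon=0$, the infimum of this bound over $\lambda$ is
$$\frac{(\sqrt k\,w+\sqrt{k+1}\,B)^2}{k-1}.\tag{2}$$

**Remark 1 (Gaussian Regression).** Consider fixed-design regression with i.i.d. $N(0,\sigma^2)$ noise and no bias. Take $\gamma=0$ and $\lambda=\frac{k-1}{2k}$, so that $\nu=1/2$. For every $n$, every $M$ and arbitrary candidates, the expected in-sample regret is at most
$$\frac{k}{k-1}\cdot\frac{2\sigma^2\log M}{n}.$$
For $k=\infty$ this halves the bound $4\sigma^2\log(M)/n$ of Dai, Rigollet and Zhang (2012). Two models already match their bound for unrestricted weights.

**Remark 2 (Computation).** A valid $\bar c$ is obtained by minimizing the convex function $\max_j\Gamma_j$, which can be approximated by simulation. For $k=2$ the ensemble can then be found by scanning all pairs.

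## 5 Minimax Regret of Sparse Ensembles

**Theorem 4 (Main Theorem).** *Fix an integer $k\ge2$ and $0<\delta<1/(k+1)$. Under (1),*
$$\mathcal R_k(\delta)=(1+o(1))\,\Psi_k,\qquad\Psi_k=\frac{k(w+B)^2+(B-kw)_+^2}{k-1}.$$
*For comparison, $\mathcal R_\infty(\delta)=(1+o(1))(w+B)^2$ for every fixed $\delta\in(0,1)$. The lower bounds hold even with binary outcomes, a known covariate distribution, and nuisance errors that tend to zero uniformly.*

The formula has two equivalent forms, one for each half of the proof:
$$\Psi_k=\max_{B_1^2+B_2^2=B^2}\frac{(k+1)B_1^2+k(w+B_2)^2}{k-1}
=\inf_{0<\kappa\le\frac{k-1}{k+1}}\Big\{\frac{w^2}{1-1/k-\kappa}+\frac{B^2}{\kappa}\Big\}.\tag{3}$$
The maximum is attained at $B_2=\min(B,kw)$. The infimum is approached at $\kappa=\min\{\frac{k-1}{k}\frac{B}{w+B},\frac{k-1}{k+1}\}$.

The first form describes two obstacles. If the plausible candidates point in many orthogonal directions, noise and bias together hide the best one. The error from keeping only $k$ of them can then be randomized, so a fixed bias is nearly orthogonal to it, and the cost is $k/(k-1)$.

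If instead the candidates form $k+1$ groups, some group must be omitted, and the bias can point towards the resulting error. The cost rises to $(k+1)/(k-1)$, but noise is negligible in so few dimensions. The worst instance divides its bias between the two obstacles. The upper bound shows that no other configuration of candidates is harder.

The explicit bound (2) is asymptotic to $\Psi_k$ when $B/w\to0$ or $B/w\to\infty$, and never exceeds $(1+1/k)\Psi_k$. For $k=\infty$ it is optimal at every ratio $B/w$.

**Remark 3 (Scope).** The upper bounds use only the admissibility conditions, so they also apply to the instrumental variable labels of Lan and Syrgkanis. The tuning uses $\sigma$ and $B$. The procedure that attains $\Psi_k$ when $B\asymp w$ relies on a regularity lemma with very large constants and is not meant for practice. We do not determine the constant when $L$ is comparable to $\sigma$, or when $\delta$ is polynomially small in $M$.

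# Appendix

## A Detailed Comparison with Prior Work

**Unrestricted ensembles.** Tsybakov (2003) established the minimax rate $\log(M)/n$. With Gaussian noise and candidates uniformly close to the regression function, mirror averaging attains the leading constant $2\sigma^2$ in expectation (Juditsky, Rigollet and Tsybakov, 2008). We use the unrestricted value only as a benchmark. Wintenberger (2017) and van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2023) give sequential methods with the optimal rate in high probability. These methods average over time, so they do not produce sparse ensembles. Høgsgaard, Rebeschini and Wegel (2026a,b) study exponential weights in expectation and universal rates for Q-aggregation, which are different questions from ours.

**Q-aggregation.** In fixed design, Dai, Rigollet and Zhang (2012) obtain the constant $2\sigma^2/\min(\nu,1-\nu)$, and larger constants for their greedy sparse versions. Lecué and Rigollet (2014) treat random design, and Lan and Syrgkanis (2024) add nuisance functions. These bounds charge candidate $j$ in proportion to $\log(1/\pi_j)$, so their worst case is smallest for the uniform prior. Theorems 1 and 3 show that the actual worst case behaves differently.

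**Sparse ensembles.** Liang, Rakhlin and Sridharan (2015) prove that Audibert's two-model star estimator $g$ satisfies $R_n(f_j)-R_n(g)\ge\frac1{18}\|f_j-g\|_n^2$ for all $j$. Lemma 5 below, with $\nu=1/(k+1)$ and $c=0$, gives a $k$-average satisfying this inequality with constant $\frac{k-1}{k+1}$. This constant is optimal for $k$-model ensembles, as $k+1$ orthonormal candidates with labels equal to zero show.

**Tools.** Theorem 2 combines a transportation inequality with the I-MMSE identity, both stated below. The passage from Gaussian to bounded noise is Lindeberg's method with a soft maximum, as in Chatterjee (2005). Lemma 7 adapts the spectral proof of the regularity lemma (Frieze and Kannan, 1999; Szegedy, 2011). The lower bound uses the single-spike prior of sparse estimation (Donoho et al., 1992). It hides the bias with random signs, following Robins et al. (2009), Balakrishnan, Kennedy and Wasserman (2023), and Jin and Syrgkanis (2024).

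## B Proof of Theorem 1

Fix $0<a<r$ and $\omega\ge0$. Choose an integer $d\sim2\log M/\log\frac{r^2}{r^2-a^2}$ and put $s=\sigma\sqrt{d/n}$. Let $X=(X_0,X')$ be uniform on $\{\pm1\}\times\{\pm1\}^d$. Draw $v_2,\dots,v_M$ independently and uniformly from the sphere of radius $r$ in $\mathbb R^d$. Set
$$f_1=0,\qquad f_j=s\Big(\langle v_j,X'\rangle+\frac{\omega X_0}{2\sqrt d}\Big),\qquad\tau_0=-s\sqrt d\,X_0\,\mathbf 1\{\omega>0\}.$$
Treatment is a fair coin, $Y\in\{\pm\sigma/2\}$, and $\mathbb E[2Y\mid D,X]=(2D-1)\tau_0$. With $\hat p=1/2$ and $\hat\mu=0$ we have $\hat Y\in\{\pm\sigma\}$ and $m=\tau_0$. The instance is admissible because $s\sqrt d=o(L)$. We work with random $v_j$. By Fubini's theorem the conclusion then holds for some fixed choice of them.

Put $z=P_n[\hat YX']/s$ and $e=z/|z|$. Variance computations give $|z|=1+o_P(1)$ and $P_n[\hat YX_0]=\mathbb E[\tau_0X_0]+o_P(s)$. Since $d^2/n\to0$, the empirical Gram matrix of $X$ tends to the identity in Frobenius norm. Write $v_\theta=\sum_{j\ge2}\theta_jv_j$ and $\bar\theta=1-\theta_1$. Uniformly in $\theta$ and $\nu$,
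$$\frac{Q(\theta)-R_n(0)}{s^2}=(1-\nu)|v_\theta|^2-2\langle e,v_\theta\rangle+(\nu r^2+\omega)\bar\theta+o_P(1).\tag{4}$$
Comparison with $f_1$ also gives $\mathcal S(\theta)\ge s^2(|v_\theta|^2+\omega\bar\theta)$.

For $0<x<r$, the cap $\{\langle v_j,e\rangle>x\}$ has probability $(1-x^2/r^2)^{d/2+o(d)}$. Hence $\max_j\langle v_j,e\rangle\to a$ in probability, and for each $x<a$ the number of $v_j$ in the cap diverges. Given their projections on $e$, the orthogonal components of these vectors are independent and centered. Averaging them, with $x\uparrow a$ slowly, gives a $\theta$ with $\bar\theta=1$ and $v_\theta=ae+o_P(1)$. At this $\theta$, (4) equals $q(a)+o_P(1)$, where
$$q(u)=(1-\nu)u^2-2u+(\nu r^2+\omega)u/a .$$

Now let $\theta$ be a minimizer and put $u=\langle e,v_\theta\rangle$. Then $u\le a\bar\theta+o_P(1)$, so (4) is at least $q(u)-o_P(1)$. If $q'(a)<0$, convexity of $q$ forces $u\ge a-o_P(1)$, and hence $\bar\theta\ge1-o_P(1)$. Therefore
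$$\mathcal S(\hat\theta_\nu)\ge\frac{a^2+\omega-o_P(1)}{\log\frac{r^2}{r^2-a^2}}\;w^2 .$$

For (a), take $r^2=a/\nu$ and $\omega=a-2a^2$ with $a$ small. Then $q'(a)=-2\nu a<0$, and the coefficient of $w^2$ tends to $1/\nu$ as $a\downarrow0$.

For (b), take $r^2=2a^2$ and $\omega=0$ with $a<1$. Then $q'(a)=2a-2<0$ for every $\nu$, and the coefficient tends to $1/\log2$ as $a\uparrow1$. ∎

## C Proofs for the Calibrated Prior

### C.1 Proof of Theorem 2

We use two published results. The first is the dual form (Bobkov and Götze, 1999) of Talagrand's (1996) inequality. For every Lipschitz $F:\mathbb R^n\to\mathbb R$,
$$\log\mathbb Ee^{F(\zeta)}\le\mathbb E\sup_u\big\{F(\zeta+u)-\tfrac12|u|^2\big\}.\tag{5}$$
If $F$ is also concave and differentiable, the right side is at most $\mathbb EF(\zeta)+\frac12\mathbb E|\nabla F(\zeta)|^2$.

The second is the I-MMSE identity (Guo, Shamai and Verdú, 2005). For a bounded random vector $v$ independent of $\zeta$,
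$$I(v;v+\zeta)=\tfrac12\int_0^1\operatorname{mmse}(t)\,dt\ \ge\ \tfrac12\operatorname{mmse}(1),\tag{6}$$
where $\operatorname{mmse}(t)=\mathbb E|v-\mathbb E[v\mid\sqrt t\,v+\zeta]|^2$ is nonincreasing in $t$.

Each $\Gamma_j$ is convex, continuous and unchanged by adding a constant to $\bar c$. Also $\Gamma_j(\bar c)\ge\bar c_j-\bar c_i-\frac12|v_i-v_j|^2$ for all $i$, so $\max_j\Gamma_j$ attains its infimum. By the minimax theorem, it suffices to find, for each $p\in\Theta$, a vector $\bar c$ with $\sum_jp_j\Gamma_j(\bar c)\le\frac12\log M$.

Let $J\sim p$ and $Z=v_J+\zeta$. Let $\iota_i$ be the log density of $N(v_i,I_n)$ with respect to the law of $Z$:
$$\iota_i(z)=\langle v_i,z\rangle-\tfrac12|v_i|^2-\log\sum_lp_l\,e^{\langle v_l,z\rangle-|v_l|^2/2}.$$
This function is concave and Lipschitz, with gradient $v_i-\mathbb E[v_J\mid Z=z]$. Write $I=\mathbb E\,\iota_J(Z)=I(v_J;Z)$. Since $(\iota_i-\iota_j)(v_j+\zeta)=\langle\zeta,v_i-v_j\rangle-\frac12|v_i-v_j|^2$,
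$$\sum_jp_j\Gamma_j(\bar c)=\mathbb E\max_i\{\iota_i(Z)-\bar c_i\}+\sum_jp_j\bar c_j-I.$$

Choose $\bar c_i=\frac12\log\mathbb Ee^{2\iota_i(Z)}$. By Jensen's inequality, the first term is at most
$$\tfrac12\log\sum_i\mathbb Ee^{2\iota_i(Z)-2\bar c_i}=\tfrac12\log M.$$
A change of measure gives $\bar c_j=\frac12\log\mathbb Ee^{\iota_j(v_j+\zeta)}$. Apply the concave case of (5) to each $j$, average over $p$, and use (6):
$$\sum_jp_j\bar c_j\le\tfrac12I+\tfrac14\operatorname{mmse}(1)\le I.$$
The remaining terms are therefore nonpositive in total. ∎

### C.2 Two lemmas

**Lemma 5 (Swap Identity).** *Let $y,h,h_1,\dots,h_k$ lie in an inner product space. Put $\bar h=\frac1k\sum_ih_i$, $V=\frac1k\sum_i\|h_i-\bar h\|^2$ and $\Phi=\|\bar h-y\|^2+\nu V$. Let $\Phi_i$ be the value of $\Phi$ after $h_i$ is replaced by $h$. Then*
$$\sum_i(\Phi_i-\Phi)=\|h-y\|^2-\|\bar h-y\|^2-(1-\nu)\frac{k-1}k\|h-\bar h\|^2-\frac{\nu(k+1)-1}k\,V.$$

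*Proof.* Let $E=\|h-\bar h\|^2$. The $i$th replacement moves the mean by $(h-h_i)/k$, and $\sum_i\|h-h_i\|^2=k(E+V)$. The changes in $\|\bar h-y\|^2$ therefore sum to $2\langle\bar h-y,h-\bar h\rangle+(E+V)/k$. The changes in $V$ sum to $E-V-(E+V)/k$. Finally, $2\langle\bar h-y,h-\bar h\rangle=\|h-y\|^2-\|\bar h-y\|^2-E$. ∎

From now on $f_*$ is a candidate closest to $\tau_0$. Put $d_i=f_i-f_*$, $d_\theta=f_\theta-f_*$ and
$$A(\theta)=\sum_i\theta_i\|d_i\|_n^2=V_n(\theta)+\|d_\theta\|_n^2.$$
Expanding squares gives
$$\mathcal S(\theta)=R(f_\theta)-R(f_*)+2\langle b,d_\theta\rangle.\tag{7}$$

**Lemma 6 (Good Event).** *Fix $\lambda,\epsilon\in(0,1)$ and an integer $k\ge1$. Let $c$ be the calibrated penalty with $\gamma=\epsilon/20$, and put $W=(1+\epsilon)w^2/(2\lambda)$. With probability $1-o(1)$ both of the following hold.*

*(i) For all $k$-averages $g,g'$, including single candidates,*
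$$\big|\|g-g'\|^2-\|g-g'\|_n^2\big|\le o(1)\,(\|g-g'\|_n^2+w^2).$$

*(ii) For all $\theta\in\Theta$,*
$$R(f_\theta)-R(f_*)+\big|\|d_\theta\|^2-\|d_\theta\|_n^2\big|\le R_n(f_\theta)-R_n(f_*)+c\cdot\theta-c_*+\lambda A(\theta)+W.$$

*Proof.* **Design.** Let $u$ be a difference of two $k$-averages, and let $u'$ be either $u$ or $f_*-m$. Then $|uu'|\le4L^2$ and $\operatorname{Var}(uu')\le4L^2\|u\|^2$. There are at most $2M^{2k}$ such pairs. By Bernstein's inequality and a union bound, with probability $1-o(1)$ all of them satisfy
$$|(P_n-P)uu'|\le CL(\|u\|^2+w^2),\tag{8}$$
with $C$ depending only on $k$ and $\sigma$. Since $L\to0$, this proves (i).

**Noise.** Condition on $X_1,\dots,X_n$. The variables $\xi_t=\hat Y_t-m(X_t)$ are then independent and centered. Define
$$F_i(x)=\langle x,v_i-v_*\rangle-\tfrac{1+\gamma}2|v_i-v_*|^2-\bar c_i+\bar c_*,\qquad F=\max_iF_i,\qquad G=\Big(\sum_ie^{F_i/\gamma}\Big)^{\gamma^2}.$$
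Then $e^{\gamma F}\le G\le M^{\gamma^2}e^{\gamma F}$. By (5) and Theorem 2,
$$\log\mathbb Ee^{\gamma F(\zeta)}\le\gamma\,\Gamma_*(\bar c)\le\tfrac\gamma2\log M.$$

We claim that $\mathbb EG(\xi/\sigma_1)\le\mathbb EG(\zeta)$ for large $n$. As a function of one coordinate, $G$ has the form $\varphi=e^{\gamma^2\Lambda}$, where $\Lambda(x)=\log\sum_ia_ie^{s_ix}$, $a_i>0$, and $|s_i|\le\ell:=2L/(\sigma\gamma)$. Thus $|\Lambda'|\le\ell$ and $|\Lambda'''|\le2\ell\Lambda''$. Moreover,
$$\varphi''=\varphi\,(\gamma^2\Lambda''+\gamma^4\Lambda'^2),\qquad\varphi'''=\varphi\,(\gamma^2\Lambda'''+3\gamma^4\Lambda'\Lambda''+\gamma^6\Lambda'^3).$$
Hence $|\varphi'''|\le5\ell\varphi''$, so $\varphi''(x)$ lies between $\varphi''(0)e^{-5\ell|x|}$ and $\varphi''(0)e^{5\ell|x|}$. Taylor's formula gives
$$\mathbb E\varphi(\xi_t/\sigma_1)-\varphi(0)\le\frac{\varphi''(0)}2\,\frac{e^{5\ell U/\sigma}}{(1+\gamma)^2},\qquad
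\mathbb E\varphi(\zeta_t)-\varphi(0)\ge\frac{\varphi''(0)}2\,\mathbb E\big[\zeta_t^2e^{-5\ell|\zeta_t|}\big].$$
Since $\ell\to0$, the first bound is eventually at most the second. Replacing the coordinates one at a time proves the claim.

By Markov's inequality, $F(\xi/\sigma_1)\le(\frac12+2\gamma)\log M$ with probability at least $1-M^{-\gamma^2}$. Multiply by $2\sigma_1^2/(n\lambda_1)$ and use $(1+4\gamma)(1+2\gamma)(1+\gamma)^2\le e^{8\gamma}\le1+\epsilon/2$. For all $i$ we obtain
$$2\langle\xi,d_i\rangle_n\le\frac{1+\gamma}{1+2\gamma}\,\lambda\|d_i\|_n^2+c_i-c_*+\Big(1+\frac\epsilon2\Big)\frac{w^2}{2\lambda}.\tag{9}$$

**Conclusion.** The difference $[R(f_\theta)-R(f_*)]-[R_n(f_\theta)-R_n(f_*)]$ equals
$$(\|d_\theta\|^2-\|d_\theta\|_n^2)+2(P-P_n)[d_\theta(f_*-m)]+2\langle\xi,d_\theta\rangle_n.$$
In either norm, $\|d_\theta\|^2=\sum_i\theta_i\|d_i\|^2-\frac12\sum_{i,l}\theta_i\theta_l\|f_i-f_l\|^2$. By (8), the first two terms are therefore at most $o(1)(A(\theta)+w^2)$ in absolute value. Average (9) over $\theta$. Its slack in $\lambda$ and $\epsilon$ absorbs these errors, which gives (ii). ∎

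### C.3 Proof of Theorem 3 and Remark 1

For finite $k$, apply Lemma 5 in $L^2(P_n)$ with $y=\hat Y$ and $h=f_*$. No replacement lowers $Q$, and the changes in the penalty sum to $c_*-c\cdot\hat\theta$. Our choice of $\nu$ gives $\frac{\nu(k+1)-1}k=\lambda$ and $(1-\nu)\frac{k-1}k=\lambda+\kappa_0$. Hence
$$R_n(f_{\hat\theta})-R_n(f_*)+c\cdot\hat\theta-c_*\le-\lambda A(\hat\theta)-\kappa_0\|d_{\hat\theta}\|_n^2.\tag{10}$$

For $k=\infty$, consider $Q$ on the segment from $\hat\theta$ to the vertex of $f_*$. It is quadratic with leading coefficient $(1-\nu)\|d_{\hat\theta}\|_n^2$ and has nonnegative slope at $\hat\theta$. This gives (10) again.

Put $e=\max(\|d_{\hat\theta}\|,\|d_{\hat\theta}\|_n)$. Since $\kappa_0\le1$, Lemma 6(ii), (10) and (7) yield
$$\mathcal S(\hat\theta)\le W-\kappa_0e^2+2Be\le W+B^2/\kappa_0.\tag{11}$$
This proves Theorem 3.

In Remark 1, (10) holds with $\kappa_0=0$. The in-sample regret is then at most $\max_i\{2\langle\xi,d_i\rangle_n-\lambda\|d_i\|_n^2-c_i+c_*\}$. By Theorem 2, its expectation is at most $\sigma^2\log(M)/(n\lambda)$. ∎

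## D Proof of the Main Theorem

### D.1 Lower bound

**Candidates.** Fix $\epsilon\in(0,1)$ and put $M'=\lfloor M/(k+1)\rfloor$. The covariate $X$ consists of independent uniform signs $\psi_0,\dots,\psi_k,\phi_1,\dots,\phi_{M'}$ and an independent stratum, uniform on $\{1,\dots,n^3\}$. Let
$$B_2=\min(B,kw),\qquad B_1=\sqrt{B^2-B_2^2},\qquad s=B_1\sqrt{\tfrac k{k+1}},\qquad t=(1-\epsilon)w+B_2.$$
For $0\le l\le k$ and $1\le j\le M'$ define
$$f_{lj}=\frac{k+1}{k-1}\,s\psi_l+\frac k{k-1}\,t\phi_j,\qquad
\tau_{lj}=s\Big(\psi_l-\frac1k\sum_{l'\ne l}\psi_{l'}\Big)+t\phi_j,\qquad m_j=(1-\epsilon)w\phi_j.$$
The candidates are the $f_{lj}$, padded with duplicates to reach $M$. Note that $\|m_j-\tau_{lj}\|=B$.

Suppose $\tau_0=\tau_{lj}$, and suppose a $k$-model ensemble uses neither the first index $l$ nor the second index $j$. Its weights on the $\psi$'s form a probability vector with at most $k$ nonzero entries, and so do its weights on the $\phi$'s. Such a vector has squared norm at least $1/k$. Comparing with $f_{lj}$ and using (3),
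$$\mathcal S(\theta)\ge\frac{(k+1)^2}{k(k-1)}s^2+\frac k{k-1}t^2=\frac{(k+1)B_1^2+kt^2}{k-1}\ge(1-\epsilon)^2\Psi_k.\tag{12}$$

**Distributions.** Assign a sign to each stratum, and let $\chi(X)$ be the sign of the stratum of $X$. Put $S=2D-1$ and $\vartheta=\sqrt{(w+B)/\sigma}$. Let $Y\in\{\pm\sigma/2\}$, with
$$\mathbb E[S\mid X]=\vartheta\chi,\qquad\mathbb E[2Y\mid D,X]=S\tau_{lj}+\chi\,\frac{m_j-\tau_{lj}}{\vartheta}.$$
Draw the potential outcomes with these means, independently of $D$ given $X$. Both right sides tend to zero uniformly. The distribution is therefore valid for large $n$, and the estimates $\hat p=1/2$ and $\hat\mu=0$ are uniformly consistent.

The CATE is $\tau_{lj}$. The label $\hat Y=2SY\in\{\pm\sigma\}$ has conditional mean $m_j$. Since $w+B=o(L)$, the instance is admissible.

**Indistinguishability.** Draw $l$, $j$ and the stratum signs independently and uniformly. The conditional law of the binary pair $(S,Y)$ is affine in $\mathbb E[S\mid X]$, $\mathbb E[Y\mid X]$ and $\mathbb E[SY\mid X]$. The first two are odd in $\chi$, and the third equals $m_j/2$.

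Averaging over $\chi$ thus gives a law $P_j$ that does not depend on $l$. It has density $1+\hat Ym_j/\sigma^2$ with respect to the law $P_0$ under which $S$ and $Y$ are uniform and independent of each other and of $X$. With probability at least $1-1/n$ the observations lie in distinct strata. Hence, given $(l,j)$, the sample has law $P_j^n$ up to total variation $1/n$.

Let $\Lambda_j=dP_j^n/dP_0^n$. Under $P_0$ the variable $\hat Y\phi_j/\sigma$ is a uniform sign. A second-order expansion gives, for large $n$,
$$\mathbb E_0\Lambda_j^{1+\epsilon}\le\exp\Big\{(1+o(1))\,\epsilon(1+\epsilon)(1-\epsilon)^2\log M\Big\}\le M^{\epsilon(1-\epsilon)}.$$
Let $\hat{\mathcal J}$ be any set of at most $K$ indices computed from the sample, with $K$ fixed. By Hölder's inequality,
$$\frac1{M'}\sum_jP_j^n(j\in\hat{\mathcal J})\le\Big(\frac{KM^{1-\epsilon}}{M'}\Big)^{\epsilon/(1+\epsilon)}\to0.\tag{13}$$

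A $k$-model procedure therefore uses the true $j$ with probability $o(1)$. Under $P_j^n$ its output is independent of $l$, so it omits the true $l$ with probability at least $1/(k+1)$. Thus on some admissible instance, (12) holds with probability at least $1/(k+1)-o(1)>\delta$.

**Unrestricted ensembles.** Use the same distributions with $t=(1-\epsilon)w+B$ and $f_j=\tau_j=t\phi_j$. The average squared distance from any function to $K$ of these candidates is at least $(1-1/K)t^2$. Hence at most $1/\epsilon$ indices satisfy $\|f_{\hat\theta}-\tau_j\|^2<(1-\epsilon)t^2$. By (13), the regret is at least $(1-\epsilon)^3(w+B)^2$ with probability $1-o(1)$. ∎

### D.2 A covering lemma

The next lemma represents any finite set by a bounded number of clusters. Each cluster has a center and nearly orthogonal deviations from it, which we call *petals*.

**Lemma 7.** *For every $\eta\in(0,1)$ and $k$ there is $K<\infty$ with the following property. Let $(x_j,\alpha_j)$ be a finite family, with $x_j$ in the unit ball of a Euclidean space and $\alpha_j\in[0,1]$. There is a random array of indices $J(l,i)$, $l\le N$, $i\le r$, with centers $h_1,\dots,h_N$ in the convex hull of the $x_j$, such that $Nr\le K$ and $r\ge kN/\eta^2$. For every $j$, with probability at least $1-\eta$, some row $l^*$ satisfies the following.*

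*(a) The petals $x_{J(l,i)}-h_l$ and $x_j-h_{l^*}$ have inner products of absolute value at most $\eta$ with one another and with every center.*

*(b) For all $i$, $\;|\alpha_{J(l^*,i)}-\alpha_j|\le\eta$ and $\big||x_{J(l^*,i)}|^2-|x_j|^2\big|\le\eta$.*

*Proof.* Each array with centers succeeds for some subset of the indices $j$, and there are finitely many subsets. By von Neumann's minimax theorem, it suffices to succeed with probability $1-\eta$ when $j$ is drawn from a known distribution $p$.

Put $t=\eta/9$. For each $q$, fix a partition of (unit ball of $\mathbb R^q$)$\,\times[0,1]^2$ into $N_q$ cells of diameter at most $t$. Put $r_q=\lceil kN_q/\eta^2\rceil$, and choose an integer $F(q)>q$ with
$$F(q)\ge4N_q(N_qr_q+N_q+1)^2/t^4 .$$

The eigenvalues of $\sum_jp_jx_jx_j^\top$ sum to at most 1. List them in decreasing order and pad with zeros. Set $q_0=1$ and $q_{s+1}=F(q_s)$. Among the first $\lceil t^{-3}\rceil$ blocks $(q_s,q_{s+1}]$, some block $(q,F(q)]$ has eigenvalue sum at most $t^3$. Write $x=x'+x''+x'''$ for the projections on the eigenvectors before, in and after this block. Every eigenvalue after the block is at most $1/F(q)$.

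Discard the indices with $|x_j''|>t$, which have mass at most $t$. Group the others according to the cell containing $(x_j',\alpha_j,|x_j|^2)$. Discard the groups of mass less than $t/N_q$, which again have total mass at most $t$.

Let $p^l$ be $p$ conditioned on the $l$th remaining group, and let $h_l$ be its mean. For every vector $u$,
$$\mathbb E_{p^l}\langle x''',u\rangle^2\le\frac{N_q}{tF(q)}|u|^2.\tag{14}$$
In particular $|h_l'''|\le t$. Each petal $x-h_l$ of this group is therefore within $t+2t+t=4t$ of $x'''$.

Fill row $l$ with $r=r_q$ independent draws from $p^l$. Given that $j$ falls in a remaining group $l^*$, it is one more independent draw from $p^{l^*}$, and (b) holds.

Consider a petal $x-h_l$, and let $u$ be a center or another petal. Then $|u|\le2$ and $u$ is independent of $x$. By (14), $|\langle x''',u\rangle|>t$ has probability at most $4N_q/(t^3F(q))$. A union bound shows that, except with probability $t$, all the inner products in (a) are at most $8t+t=\eta$ in absolute value.

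The total failure probability is at most $3t\le\eta$. Finally, $q$ ranges over a finite set that depends only on $\eta$ and $k$, which bounds $Nr$. ∎

### D.3 The optimal procedure

Fix $0<\kappa\le\frac{k-1}{k+1}$ and $\epsilon,\eta\in(0,1/2)$. Put
$$\lambda=\tfrac12(1-1/k-\kappa)>0,\qquad\text{so that}\qquad\kappa_0=\frac{k\kappa}{k+1}>0.$$
We measure lengths in units of $w+B$, and risks and penalties in units of $(w+B)^2$. In these units $w,B\le1$.

Hold out $n'=\lceil n/\sqrt{\log M}\rceil$ observations, and let $R'$ be the empirical risk on them. The symbols $R_n$, $\|\cdot\|_n$, $c$ and $W$ now refer to the other $(1-o(1))n$ observations. Thus $W=(1+\epsilon+o(1))w^2/(2\lambda)\le1/\lambda$ for large $n$. Choose $\rho\ge1$ such that
$$1/\lambda-\kappa_0e^2+2e\le-6\rho\quad\text{for all }e\ge\rho,\tag{15}$$
and put $H=5\rho+4\rho^2+1/\lambda$. These constants do not depend on $\eta$.

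1. Compute the $k$-average $g_0$ of Theorem 3, and put $a_j=R_n(f_j)+c_j$. If no candidate satisfies $\|f_j-g_0\|_n\le\rho$, return $g_0$. Otherwise let $a_{\min}$ be the least $a_j$ in this ball. Let $\mathcal J$ consist of the indices in the ball with $a_j\le a_{\min}+H$.

2. Apply Lemma 7 in $L^2(P_n)$ to $x_j=(f_j-g_0)/\rho$ and $\alpha_j=(a_j-a_{\min})/H$, for $j\in\mathcal J$. Undo the shift and scaling, so that each center $h_l$ is a convex combination of candidates. Keep $k$ distinct columns chosen uniformly at random, and number them $1,\dots,k$.

3. For each tuple of rows $\mathbf l=(l_1,\dots,l_k)$, put $g_{\mathbf l}=\frac1k\sum_if_{J(l_i,i)}$ and $h_{\mathbf l}=\frac1k\sum_ih_{l_i}$. Choose $\hat{\mathbf l}$ to minimize
$$R'(g_{\mathbf l})+\frac1{k+1}\cdot\frac1k\sum_i\|h_{l_i}-h_{\mathbf l}\|_n^2.$$
Write $g=g_{\hat{\mathbf l}}$ and $\bar h=h_{\hat{\mathbf l}}$.

4. Return $g$ if $R'(g)\le R'(g_0)+3\rho$, and return $g_0$ otherwise.

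The requirements in step 2 are semialgebraic conditions on finitely many numbers, so the choice can be made measurably.

**Lemma 8.** *With probability at least $1-2\eta-o(1)$, the output has regret at most $W+B^2/\kappa+C\sqrt\eta+o(1)$, where $C$ depends only on $k$ and $\kappa$.*

*Proof.* Condition on a first sample in the event of Lemma 6. We write $\mathcal S(f)$ for the regret of an ensemble $f$.

By Lemma 6(i) and polarization, the empirical and population inner products among the functions $f_j-g_0$ in the ball differ by $o(1)$. By bilinearity, the same holds for their convex combinations.

In the original units, each hold-out difference $R'(g_{\mathbf l})-R'(g_0)$ has variance $O((w+B)^2/n')$. This is $o((w+B)^4)$ because $n'w^2\to\infty$. There are at most $K^k$ tuples. By Chebyshev's inequality, we may assume that in the rescaled units
$$R'(g_{\mathbf l})-R'(g_0)=R(g_{\mathbf l})-R(g_0)+o(1)\quad\text{for all }\mathbf l.\tag{16}$$

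**Reduction to the ball.** Since $\|g-g_0\|\le\rho+o(1)$, (7) and (16) show that $\mathcal S(g)-\mathcal S(g_0)$ is within $2\rho+o(1)$ of $R'(g)-R'(g_0)$. The output of step 4 therefore has regret at most
$$\min\{\mathcal S(g),\ \mathcal S(g_0)+6\rho\}.$$
If $\|f_*-g_0\|_n>\rho$, then (11) and (15) give $\mathcal S(g_0)\le-6\rho$, and we are done. This also covers the case of an empty ball.

Assume now that $f_*$ is in the ball. For any $f_i$ in the ball, $\mathcal S(f_i)\ge0$ and (7) give $R(f_*)-R(f_i)\le2\|d_i\|\le5\rho$. Lemma 6(ii) at $f_i$ then gives $a_*-a_i\le H$. Hence $*\in\mathcal J$, and it remains to bound $\mathcal S(g)$.

With probability at least $1-\eta$, Lemma 7 supplies a row $l^*$ for the index $*$. Write
$$u_{li}=f_{J(l,i)}-h_l,\qquad u_*=f_*-h_{l^*},\qquad v=\|u_*\|^2.$$
Below, $\approx$ and $\lessapprox$ hide additive errors $O(\eta)+o(1)$, with constants depending only on $k$ and $\kappa$. In either inner product, a petal has inner product $\approx0$ with every other petal and with every $h_l-g_0$. Property (b) then gives $\|u_{l^*i}\|^2\approx v$ and $a_{J(l^*,i)}\approx a_*$.

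**The bias misses the retained petals.** Put $C_0=5\rho^2$. For large $n$, the petals have squared norm at most $C_0$ and mutual inner products at most $C_0\eta$ in absolute value. Suppose that $s\ge1$ petals in one row satisfy $|\langle b,u\rangle|>\sqrt{2C_0\eta}$. Summing them with suitable signs and using $\|b\|\le1$ gives
$$2C_0\eta s^2<C_0s+C_0\eta s^2,$$
so $s<1/\eta$. The $k$ random columns contain such a petal with probability at most $Nk/(\eta r)\le\eta$. Outside this event,
$$|\langle b,g-\bar h\rangle|\le\sqrt{2C_0\eta}.\tag{17}$$

**Comparison between clusters.** Put $\omega_{li}=\|u_{li}\|^2/k+2\langle u_{li},g_0-m\rangle$. Near-orthogonality gives
$$R(g_{\mathbf l})\approx R(h_{\mathbf l})+\frac1k\sum_i\omega_{l_ii}.$$
By (16), the tuple $\hat{\mathbf l}$ therefore minimizes, up to $O(\eta)+o(1)$,
$$R(h_{\mathbf l})+\frac1{k+1}\cdot\frac1k\sum_i\|h_{l_i}-h_{\mathbf l}\|^2+\frac1k\sum_i\omega_{l_ii}.$$
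Replace each coordinate of $\hat{\mathbf l}$ in turn by $l^*$, and sum the $k$ resulting inequalities. In Lemma 5 with $\nu=1/(k+1)$ and $y=m$, the coefficient of $V$ vanishes. Writing $g^*=g_{(l^*,\dots,l^*)}$, we obtain
$$R(g)+\frac{k-1}{k+1}\|\bar h-h_{l^*}\|^2\lessapprox R(g^*).\tag{18}$$

**Comparison within the cluster.** Let $\theta$ be the weight vector of $g^*$. Then $V_n(\theta)\approx(1-1/k)v$ and $A(\theta)\approx2v$. Also
$$R_n(g^*)+c\cdot\theta=\sum_j\theta_ja_j-V_n(\theta)\approx a_*-(1-1/k)v.$$
Lemma 6(ii) holds for all weight vectors at once, so it applies to this data-dependent $\theta$. It yields
$$R(g^*)-R(f_*)\lessapprox W-(1-1/k-2\lambda)v=W-\kappa v.\tag{19}$$

**Conclusion.** We have $\|\bar h-f_*\|^2\approx\|\bar h-h_{l^*}\|^2+v$ and $\kappa\le\frac{k-1}{k+1}$. Adding (18) and (19) gives
$$R(g)-R(f_*)\lessapprox W-\kappa\|\bar h-f_*\|^2.$$
By (7) and (17),
$$\mathcal S(g)\le W-\kappa\|\bar h-f_*\|^2+2B\|\bar h-f_*\|+C\sqrt\eta+o(1)\le W+\frac{B^2}\kappa+C\sqrt\eta+o(1).\qquad∎$$

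### D.4 Putting it all together

Letting $\epsilon\downarrow0$ in Section D.1 gives $\liminf\mathcal R_k(\delta)/\Psi_k\ge1$.

For the upper bound, let $\epsilon,\eta\downarrow0$ in Lemma 8. For every fixed $\kappa\in(0,\frac{k-1}{k+1}]$, in the original units,
$$\mathcal R_k(\delta)\le\frac{w^2}{1-1/k-\kappa}+\frac{B^2}\kappa+o\big((w+B)^2\big).$$
Every subsequence has a further subsequence along which $B/(w+B)$ converges. Along it, a fixed $\kappa$ comes arbitrarily close to the infimum in (3). Since $\Psi_k\ge(w+B)^2$, we conclude that $\limsup\mathcal R_k(\delta)/\Psi_k\le1$.

For $k=\infty$, the same subsequence argument applied to Theorem 3 matches the last paragraph of Section D.1. ∎
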